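# Global Convergence to a Single Bump in Continuous Attractor Neural Networks with Even Log-Concave Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous attractor neural networks (CANNs) with divisive normalization on $\mathbb R^d$, in any dimension and without external input. The interaction is an arbitrary even, integrable, log-concave function. The firing rate is an integer power $p\ge2$ of the synaptic input, $p=2$ being the standard choice. We prove that all nonzero, nonnegative, localized stationary states share one profile, up to position and height. We also prove that every nonnegative, bounded, integrable initial state converges either to zero or to a single bump at a fixed position. No symmetry or shape is assumed of the states. The main step turns a stationary state into a random field on a regular tree and couples two such fields optimally. An example shows that bell-shaped interactions that are not log-concave can support arbitrarily many linearly stable profiles.

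---

A network that stores a continuous variable has to retain that variable and forget the rest of its initial state. Continuous attractor neural networks (CANNs) are the standard model of such a memory [1,2]. Their interactions are translationally invariant, so a localized bump of activity can sit anywhere, and its position is the stored value.

Fung, Wong and Wu [3] studied a CANN with Gaussian interactions and a quadratic, divisively normalized firing rate. They computed its bumps and their distortion modes, and built a perturbation theory of tracking on them (see also [4,5]). They argued that their conclusions extend beyond the solvable model, because translational invariance always supplies a neutral mode.

A neutral mode does not by itself make the bumps an attractor. One also needs to know 1) whether there are other localized stationary states, 2) whether all remaining modes decay when the interaction is not Gaussian, and 3) whether an arbitrary pattern of activity ends as one bump, instead of oscillating, drifting or splitting. The analysis in [3–5] is local, so it leaves the first and third questions open even for Gaussian interactions.

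This Letter answers all three for even log-concave interactions, in every dimension. No formula for the bump is available in this generality. We use instead the fact that squaring the input and convolving it is the recursion for a random field on a tree in which each vertex has two children. Log-concavity makes the energy of that field convex.

Let $U(x,t)$ be the synaptic input to the neurons with preferred stimulus $x\in\mathbb R^d$. The firing rate and the dynamics are
$$r=\frac{U^p}{1+k\rho\int U^p\,dx},\qquad \tau\,\partial_tU=\rho\,J*r-U. \tag{1}$$
Here $\rho>0$ is the neural density, $k>0$ the strength of inhibition and $\tau>0$ the time constant. In Theorems 1–3 we assume:

**(H)** $p\ge2$ is an integer, and $J=e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ even and convex, and $0<\int J<\infty$.

This includes Gaussians, $e^{-\|x\|}$ for any norm, and uniform connections within any symmetric convex body. The model of [3] has $d=1$, $p=2$ and Gaussian $J$.

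*1) The stationary states:* A nonzero stationary state of (1) is a multiple of a solution of
$$u=J*u^p. \tag{2}$$
Call a solution of (2) a *profile* if it is nonnegative, bounded, not zero, and tends to zero at infinity.

**Theorem 1.** *Under (H) there is exactly one profile up to translation. It is positive, smooth, log-concave and exponentially decaying, and it is even about some point.*

Let $u$ be the even profile and $m=\int u^p$. Then $Au(x-z)$, with $A>0$, is stationary exactly when
$$1+k\rho mA^p=\rho A^{p-1}. \tag{3}$$
There are two positive roots $A_-<A_+$, one, or none, according as $k$ is below, equal to, or above
$$k_c=\frac{p-1}{pm}\Big(\frac\rho p\Big)^{1/(p-1)}.$$

*2) The distortion modes:* Fluctuations about $Au$ obey $\tau\partial_th=\mathcal Fh-h$, where
$$\mathcal Fh=Lh-\frac{pk\rho A^p}{1+k\rho mA^p}\,u\int u^{p-1}h,\qquad Lh=p\,J*(u^{p-1}h).$$

**Theorem 2.** *Under (H), the compact operator $L$ on $L^2$ has the simple eigenvalue $p$, with eigenfunction $u$, and the $d$-fold eigenvalue $1$, with eigenfunctions $\partial_iu$. The rest of its spectrum lies in $(-1,1)$. The spectrum of $\mathcal F$ is the same, with $p$ replaced by $\lambda_0=p/(\rho A^{p-1})$.*

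For $k<k_c$ we have $\lambda_0<1$ at $A_+$ and $\lambda_0>1$ at $A_-$. The taller bumps are therefore linearly stable in every direction other than translation. For $p=2$ they have $\lambda_0=1-\sqrt{1-k/k_c}$, so this formula of [3] holds for every interaction in the class.

*3) Arbitrary initial states:* The third result describes the whole flow.

**Theorem 3.** *Assume (H), and let $U(\cdot,0)\ge0$ belong to $L^1\cap L^\infty$. Then $U(\cdot,t)$ converges in $L^1\cap L^\infty$ either to $0$ or to $Au(\cdot-z)$, for some $z\in\mathbb R^d$ and some positive root $A$ of (3). The convergence is exponential if $k\ne k_c$.*

In particular, two or more bumps cannot coexist forever, however far apart they start and however evenly they are matched.

*4) Interactions that are not log-concave:* Translational invariance and a bell shape do not suffice for these conclusions.

**Proposition 4.** *For all $d$, $n$ and integers $p\ge2$ there is a positive combination $J$ of $n$ centered Gaussians with at least $n$ profiles that are not translates of one another. For small $k$, each gives a family of bumps that is linearly stable apart from translation.*

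In summary, under (H) a network that does not fall silent ends in a state specified by one point $z$ and one of at most two heights. The picture that [3] obtained near a Gaussian bump is thus a global property of the whole class.

Several earlier results are close to Theorem 1. For Gaussian kernels, Lieb identified the maximizers of the associated convolution inequality [6]. Uniqueness theorems for Green's functions of particular operators rely on radial symmetry and oscillation theory [7,8]. For general kernels on the line, Herrmann and Matthies constructed unimodal solutions [9], and they proved uniqueness for a bilinear nonlinearity [10]. We know of no earlier uniqueness theorem for all decaying solutions of (2) with a general log-concave kernel in dimension $d\ge2$.

The proofs borrow the following ideas. The correspondence between equations like (2) and fields on trees is due to Zachary [11]; see [12] for gradient models. Coupling convex gradient models through common noise goes back to Funaki and Spohn [13]. Lacker and Zhang [14] proved uniqueness on trees in the presence of a strongly convex on-site potential, which is absent here. We also use optimal invariant couplings [15], the factorized Metropolis rule [16], the $L^2$ method for log-concave measures [17,18], and concentration-compactness for parabolic flows [19,20].

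We close with the limits of the results. The tree has degree $p+1$, so the proof of Theorem 1 needs an integer exponent. It also needs symmetric interactions. We do not treat external input, and Theorem 3 does not say which initial states survive.

## Appendix: Mathematical Derivations

Set $\tau=1$ and $q=(p+1)/p$. Take $V$ lower semicontinuous, and let $K$ be the interior of $\{V<\infty\}$. An integrable log-concave function is bounded, decays exponentially and has bounded variation. In particular $\|J(\cdot+h)-J\|_1\le C|h|$. We use Prékopa's theorem that marginals, and hence convolutions, of log-concave functions are log-concave [21]. We also need the following fact.

**(F)** *If $V$ is finite and affine on $[z,z+c]$ for almost every $z\in K$, then $c=0$.*

Indeed, $K+c\subset K$, and by continuity the hypothesis holds for all $z\in K$. Overlapping segments and evenness make $V$ constant on the ray $\mathbb R_+c$. This contradicts the decay of $J$ unless $c=0$.

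### A. Existence and regularity

Every profile is continuous, and it is positive because $\{u>0\}+K\subset\{u>0\}$. Put $\omega=\min(e^{\alpha|x|},N)$ with $\alpha>0$ small. Since $\omega(x)\le e^{\alpha|x-y|}\omega(y)$ and $u\to0$,
$$\|\omega u\|_\infty\le C\|\omega u^p\|_\infty\le\tfrac12\|\omega u\|_\infty+C',$$
with $C'$ independent of $N$. So $u$ decays exponentially. By induction from $\nabla u=\nabla J*u^p$, all its derivatives are bounded and integrable.

To construct a log-concave profile, maximize $Q(f)=\int f\,J*f$ over log-concave $f$ with $\|f\|_q=1$. Along a maximizing sequence, the functions $y_n=J*f_n$ are log-concave, equicontinuous, and bounded in $L^q\cap L^\infty$. Their suprema stay away from zero because $\|y_n\|_{p+1}\ge Q(f_n)$.

Translate their maxima to the origin. The convex sets $\{y_n\ge y_n(0)/2\}$ contain a fixed ball and have bounded volume, so they are uniformly bounded. Hence the $y_n$ decay exponentially, uniformly in $n$. Along a subsequence, $y_n$ converges in $L^{p+1}$ and $f_n\rightharpoonup f$ in $L^q$. Weak limits preserve log-concavity [22], so $f$ is a maximizer.

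The function $g=(f\,J*f/Q(f))^{1/q}$ is also a competitor. Jensen's inequality for the probability density $f(x)J(x-y)f(y)/Q(f)$ gives
$$Q(g)\ge Q(f)\exp\Big(\frac2q\int g^q\log\frac{g^q}{f^q}\Big).$$
Thus $g=f$, that is, $f=(J*f/Q(f))^p$ on the convex set $\{f>0\}$.

If that set is not $\mathbb R^d$, extend $f$ by the same formula to a thin neighborhood of it. This preserves log-concavity, raises $\int f^q$ to $1+t$ with $t>0$ small, and multiplies $Q$ by at least $1+2t>(1+t)^{2/q}$. This contradicts maximality. So a multiple of $f^{1/p}$ is a log-concave profile.

### B. Uniqueness

Let $\mathbb T$ be the tree in which every vertex has degree $p+1$. Given a profile $u$, assign to each finite subtree $B$ the probability density
$$\pi_B(x)=\frac1{\int u^{p+1}}\prod_{vv'\in B}J(x_v-x_{v'})\prod_{v\in B}u(x_v)^{p+1-\deg_Bv}.$$
By (2), integrating out a leaf gives the density of the smaller subtree. These densities therefore define a random field $(X_v)_{v\in\mathbb T}$ whose law is invariant under all automorphisms of $\mathbb T$. Each $X_v$ has density $\pi\propto u^{p+1}$. Given the rest of the field, $X_v$ has density proportional to $\prod_{v'\sim v}J(x_v-X_{v'})$.

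Let $\tilde X$ be the field of a second profile $\tilde u$, and put $D=X-\tilde X$. Fix a vertex $o$. Among automorphism-invariant couplings of the two fields, choose one that minimizes $\mathbb E|D_o|^2$. It exists by weak compactness. For the neighbors $i$ of $o$, write $Z_i=X_o-X_i$, and set $Z=Z_1$. Define $\tilde Z_i$ and $\tilde Z$ likewise. We shall prove that $Z=\tilde Z$ almost surely.

*Step 1: local moves cannot lower the cost.* A *local move* is a random update $(X,\tilde X)\mapsto(X',\tilde X')$ that reads and changes only the coordinates in a ball about $o$, of radius $\ell$ say. Its effect on each field must depend on that field alone and must preserve its law. We claim that
$$\Delta:=\sum_v\mathbb E\big(|D'_v|^2-|D_v|^2\big)\ge0. \tag{4}$$

Give the vertices independent uniform labels. Select those whose label is the smallest within distance $2\ell$. At each selected vertex, apply an independent copy of the move, transported by a uniformly chosen isomorphism of balls. The balls are disjoint, so the result is again an invariant coupling of the same two laws.

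Any two vertices are exchanged by an automorphism. Hence the expected change at $o$ due to a move centered at $v$ equals the expected change at $v$ due to a move centered at $o$. The cost therefore changes by $\Delta$ times the probability of selection, which proves (4).

*Step 2: a common proposal.* Let $\zeta$ be a standard Gaussian vector and $h=\varepsilon\zeta$. Propose to add $h$ to both $X_o$ and $\tilde X_o$. Reject the proposal for $X$ with probability
$$R=1-\prod_{i\sim o}\big(1-\gamma_h(Z_i)\big),\qquad \gamma_h(z)=\Big(1-\frac{J(z+h)}{J(z)}\Big)_+,$$
and use the same rule for $\tilde X$. This is a local move, because $\prod_i\min\{J(Z_i),J(Z_i+h)\}$ is symmetric in the old and proposed states. Denote its value of $\Delta$ by $\Delta_\varepsilon$.

Since $\|J\gamma_h\|_1\le C|h|$, the formula for $\pi_B$ and Young's inequality give, for fixed $h$,
$$\mathbb E\gamma_h(Z)\le C|h|,\qquad \mathbb E\,\gamma_h(Z_1)\gamma_h(Z_2)\le C|h|^2. \tag{5}$$

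The difference $D_o$ changes only if exactly one field rejects, and then it changes by $\pm h$. By (5), the quadratic part of $\Delta_\varepsilon$ is $O(\varepsilon^3)$. In the linear part we replace $R$ by $\sum_i\gamma_h(Z_i)$. The error is $O(\varepsilon^{5/2})$, by (5), Hölder's inequality and $\mathbb E|D_o|^4<\infty$. With $\Phi_\varepsilon(z)=\mathbb E[h\gamma_h(z)]$, we obtain
$$\Delta_\varepsilon=-2(p+1)\,\mathbb E\big[D_o\cdot(\Phi_\varepsilon(Z)-\Phi_\varepsilon(\tilde Z))\big]+O(\varepsilon^{5/2}).$$
The function $\Phi_\varepsilon$ is odd. Exchanging the two ends of the edge therefore gives
$$\Delta_\varepsilon=-(p+1)\,\mathbb E\big[(Z-\tilde Z)\cdot(\Phi_\varepsilon(Z)-\Phi_\varepsilon(\tilde Z))\big]+O(\varepsilon^{5/2}). \tag{6}$$

At a point $z\in K$ where $V$ is differentiable, dominated convergence gives
$$\varepsilon^{-2}\Phi_\varepsilon(z)\to\mathbb E\big[\zeta\,(\zeta\cdot\nabla V(z))_+\big]=\tfrac12\nabla V(z).$$

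To pass to the limit in (6), we need a lower bound. Fix $z,\tilde z\in K$ and put $G(y)=(1-e^{V(z)-V(y)})_+$. This is a nondecreasing, 1-Lipschitz function of $V(y)$ that vanishes when $V(y)\le V(z)$. Convexity of $V$ gives, for $0<t<1$,
$$G\big(y+t(\tilde z-y)\big)\le G(y)+t\,\big(V(\tilde z)-V(z)\big)_+ .$$
Average over $y=z+h$ and differentiate the Gaussian density at $t=0$. The result is
$$\varepsilon^{-2}(\tilde z-z)\cdot\Phi_\varepsilon(z)\le\big(V(\tilde z)-V(z)\big)_++\mathbb E\big[(|\zeta|^2-d)\gamma_h(z)\big].$$

At $z=Z$, the last term tends to zero in $L^1$ by (5). Also $V(Z)$ is integrable, since the density of $Z$ is at most $CJ$. The same holds with the two fields exchanged. Fatou's lemma now applies to (6) and yields
$$\limsup_{\varepsilon\to0}\frac{\Delta_\varepsilon}{\varepsilon^2}\le-\frac{p+1}2\,\mathbb E\big[(Z-\tilde Z)\cdot(\nabla V(Z)-\nabla V(\tilde Z))\big]\le0 .$$
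Together with (4), this shows that $\Delta_\varepsilon=o(\varepsilon^2)$ and that, almost surely,
$$\tilde Z\in S(Z),\qquad S(z):=\{y:V(y)=V(z)+\nabla V(z)\cdot(y-z)\}. \tag{7}$$
The set $S(z)$ is closed and convex. If $V$ is strictly convex, we already have $Z=\tilde Z$. Steps 3 and 4 treat the general case.

*Step 3: the conditional mean of $D$ depends only on boundary values.* Let $v$ be any vertex, and let $B$ be a finite subtree containing $o$, $v$ and their neighbors. On the open convex set $\Omega_B$ where all edge differences lie in $K$, the density $\pi_B$ is positive and locally Lipschitz. Let $0\le b\le1$ be Lipschitz with compact support in $\Omega_B$, and let $e,e'$ be unit vectors.

After the move of Step 2, put $\xi=-e\cdot\zeta$ if $X$ accepted, and $\xi=e\cdot\zeta$ if it rejected. By detailed balance, $\xi$ is a standard Gaussian independent of $X'$. Now propose to add $\eta\xi e'$ to $X'_v$, where $\eta\in\mathbb R$, and call the proposed field $X''$. Accept with probability
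$$\min\{b(X'),\,b(X'')\pi_B(X'')/\pi_B(X')\}=b(X')+O(|\eta\xi|).$$
The composite update is a local move, so (4) gives
$$0\le\Delta_\varepsilon+2\eta\,\mathbb E\big[\xi\,b(X')\,e'\cdot D'_v\big]+C\eta^2\quad\text{for all }\eta .$$
The expectation is therefore $o(\varepsilon)$. By (5), replacing $D_v'$ by $D_v$ changes it by $O(\varepsilon^2)$.

Let $X+h$ denote the field with $h$ added at $o$. Then
$$\frac1\varepsilon\mathbb E\big[\xi b(X')\,\big|\,X,\tilde X\big]=\frac1\varepsilon\mathbb E_\zeta\Big[(e\cdot\zeta)\big(R\,b(X)-(1-R)\,b(X+h)\big)\Big].$$
Here $R\le C|h|$ whenever $b(X)$ or $b(X+h)$ is nonzero. So the expression is bounded, and it converges almost surely to
$$-\partial_eb+b\sum_i\partial_eV(Z_i)=-\pi_B^{-1}\,\partial_e(b\pi_B),$$
where the derivatives of $b$ and $\pi_B$ are taken in $x_o$. Hence
$$\int\mathbb E(D_v\mid X_B=x)\,\partial_e(b\pi_B)\,dx=0$$
for all such $b$. This says that $\mathbb E(D_v\mid X_B)$ has zero distributional gradient in $x_o$ on $\Omega_B$.

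By invariance, the same holds with $o$ replaced by any vertex of $B$ that is not a leaf. Let $B_n$ be the ball of radius $n\ge2$ about $o$. Since $\Omega_{B_n}$ is convex,
$$c_n:=\mathbb E(Z-\tilde Z\mid X_{B_n})$$
is a function of the values of $X$ at the leaves of $B_n$ alone.

*Step 4: the boundary does not constrain $Z$.* Let $K_n\subset K$ be the open convex set of values of $Z$ that are compatible, within $\Omega_{B_n}$, with the values at the leaves. Given those values, the law of $Z$ is equivalent to Lebesgue measure on $K_n$. By (7) and the convexity of $S(z)$, we have $z-c_n\in S(z)$ for almost every $z\in K_n$.

We claim that $K_n$ increases to $K$ almost surely. Call an edge *tight* if its difference lies within distance $\eta$ of $\partial K$. A given path of length $n$ consists of tight edges with probability at most
$$C\Big(\|u\|_\infty^{p-1}\int_{\operatorname{dist}(z,\partial K)<\eta}J\Big)^n.$$
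For small $\eta$ the bracket is less than $1/p$, so all tight clusters are finite.

Given $z\in K$, shift each vertex $v$ on $o$'s side of the edge $o1$ by $\theta_v(z-Z)$. Here $\theta_o=1$, and $\theta$ is constant across tight edges. Across every other edge it drops by $1/N$, until it reaches zero, where $N$ is an integer with $|z-Z|/N<\eta$. Only finitely many vertices move, all differences stay in $K$, and $Z$ becomes $z$. This proves the claim.

By martingale convergence, $c_n\to c=Z-\mathbb E(\tilde Z\mid X)$. Thus $z-c\in S(z)$ for almost every $z\in K$, and (F) gives $c=0$. So $\mathbb E(\tilde Z\mid X)=Z$. By symmetry, $\mathbb E(Z\mid\tilde X)=\tilde Z$. These two identities give $\mathbb E|Z-\tilde Z|^2=0$.

*Step 5: conclusion.* It follows that $D_v$ is the same at all vertices. Along a ray, $X$ is a stationary Markov chain. It is ergodic, because its edge density is positive near the diagonal. The same is true of $\tilde X$. By the ergodic theorem, $D_v=\mathbb EX_o-\mathbb E\tilde X_o$ is deterministic.

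Hence $u$ is a multiple of a translate of $\tilde u$, and (2) forces the multiple to be one. Evenness follows by taking $\tilde u(x)=u(-x)$. With part A, this proves Theorem 1. ∎

### C. The spectrum

Write $u=e^{-\phi}$, with $\phi$ smooth and convex, and let $H=\nabla^2\phi$. Let $\mu\propto u^p(x)J(x-y)u^p(y)$ be the edge law. The operator $Pg=J*(u^pg)/u$ is conditional expectation under $\mu$. It is self-adjoint on $L^2(\pi)$, and $L(ug)=p\,uPg$.

We shall prove that, for $F\in L^2(\mu)$ with mean zero,
$$\|\mathbb E(F|x)\|^2+\|\mathbb E(F|y)\|^2\le q\|F\|^2, \tag{8}$$
with equality only if $\mathbb E(F|x)=e\cdot\nabla\phi$ for some $e\in\mathbb R^d$.

This implies Theorem 2. If $P\psi=\lambda\psi$ and $\psi$ has mean zero, take $F=\psi(x)\pm\psi(y)$, with the sign of $\lambda$. Then (8) gives $|\lambda|\le1/p$. Equality requires $\psi=e\cdot\nabla\phi$, and these functions have $\lambda=1/p$, as one sees by differentiating (2). Every $h\in L^2$ has $h/u\in L^2(\pi)$, and $L$ is Hilbert–Schmidt, so the statement about $L$ follows. Finally, $\mathcal Fu=\lambda_0u$, and $\mathcal F=L$ modulo $u$.

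*Step 1: a gradient bound.* Let $\chi\in C_c^\infty$ be log-concave and equal to one near the origin. Define
$$\chi_\ell=\chi(\cdot/\ell),\qquad u_\ell=J*(\chi_\ell u^p),\qquad P_\ell g=J*(\chi_\ell u^pg)/u_\ell,\qquad H_\ell=-\nabla^2\log u_\ell .$$
As $\ell\to\infty$, we have $u_\ell\to u$ and $H_\ell\to H$ locally uniformly.

For $\Psi\in C_c^1$, put $g=\Psi(\nabla\phi)$ and $\Gamma=\nabla\Psi(\nabla\phi)\cdot H\nabla\Psi(\nabla\phi)$. The function
$$\phi_t(y)=\sup_{y'}\big[\phi(y')+\nabla\phi(y')\cdot(y-y')-tg(y')\big]$$
is jointly convex in $(t,y)$, and $\phi_0=\phi$. Locally uniformly,
$$\phi_t\le\phi-tg+\tfrac12t^2\Gamma+o(t^2).$$

To see this, let $s=\nabla\phi(y')$ and $s_0=\nabla\phi(y)$. For every $z$, the bracket is at most $\phi(y+z)-s\cdot z-t\Psi(s)$. This equals
$$\phi(y)-tg(y)+\tfrac12z\cdot Hz+o(|z|^2)-(s-s_0)\cdot\big(z+t\nabla\Psi(\bar s)\big)$$
for some $\bar s\in[s_0,s]$. If $|s-s_0|\le|t|^{1/2}$, take $z=-t\nabla\Psi(\bar s)$. Otherwise add $|t|(s-s_0)/|s-s_0|$ to this choice.

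By Prékopa's theorem, $-\log J*(\chi_\ell e^{-p\phi_t})(x)$ is convex in $(x,t)$. By Jensen's inequality, it is at most
$$-\log u_\ell-ptP_\ell g+\tfrac12pt^2P_\ell\Gamma+o(t^2),$$
with equality at $t=0$. Take the second difference at $(x,0)$ in the direction $(\theta e,1)$ and optimize over $\theta$. This gives
$$(\partial_eP_\ell g)^2\le p^{-1}(e\cdot H_\ell e)\,P_\ell\Gamma. \tag{9}$$

*Step 2: $H$ is positive definite.* We use Dubuc's equality case of the Prékopa–Leindler inequality [23]. Suppose that $f_{1/2}(\frac{y+y'}2)^2\ge f_0(y)f_1(y')$ for all $y,y'$, and that $(\int f_{1/2})^2=\int f_0\int f_1\in(0,\infty)$. Then, for some $c$, the functions $f_\theta(y+\theta c)/\int f_\theta$, with $\theta=0,\frac12,1$, agree almost everywhere.

Suppose that $\phi$ is affine on $[x,x+b]$, with $b\neq0$. Apply this result to $f_\theta(y)=J(x+\theta b-y)u^p(y)$. For almost every $y\in x-K$, both $V(x-y+\theta(b-c))$ and $\phi(y+\theta c)$ are then affine in $\theta\in[0,1]$. By (F), $c=b$. So $\phi$ is affine on $[y,y+b]$ for all $y\in x-K$, and by iteration for all $y$. This contradicts the decay of $u$.

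Thus $\phi$ is strictly convex, and $\nabla\phi$ is a homeomorphism onto an open set. The functions $g=\Psi(\nabla\phi)$, with $\Psi$ supported in that set, are dense in $C_c$. If $e\cdot H(x)e=0$ with $e\ne0$, then (9) gives $\partial_ePg(x)=0$ for all of them. This means that $\partial_eJ$ is a constant multiple of $J$, which is impossible for an integrable $J\ne0$.

Hence $H>0$. It follows that (9) holds for every smooth $g$, with $\Gamma=\nabla g\cdot H^{-1}\nabla g$.

*Step 3: writing $F$ as a divergence.* For a measure $\nu=e^{-\Lambda}$ with smooth $\Lambda$, put $\delta\Xi=\Xi\cdot\nabla\Lambda-\operatorname{div}\Xi$. For $\Xi\in H^1_{\rm loc}$ and $\eta\in C_c^\infty$, integration by parts gives
$$\int\eta\big[(\delta\Xi)^2-\operatorname{tr}\big((\nabla\Xi)^2\big)-\Xi\cdot\nabla^2\Lambda\,\Xi\big]d\nu=\int\big[2(\Xi\cdot\nabla\eta)\,\delta\Xi-\Xi\cdot\nabla^2\eta\,\Xi\big]d\nu. \tag{10}$$

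Choose smooth convex $V_n\to V$ with $V(0)\le V_n\le V+1/n$, for instance by mollifying the inf-convolution of $V$ with $n|\cdot|$. Let $\mu_n$ be $\mu$ with $V$ replaced by $V_n$, without renormalizing. Then $\mu\le e^{1/n}\mu_n$ and $\mu_n\to\mu$ in $L^1$. Put $G=H(x)\oplus H(y)$ and $G_n=G+I/n$.

With $\delta$ taken for $\mu_n$, the functions $\delta(G_n^{-1}\nabla\varphi)$, $\varphi\in C_c^\infty(\mathbb R^{2d})$, are dense among the mean-zero functions of $L^2(\mu_n)$. Indeed, a function $g$ orthogonal to them is smooth by elliptic regularity and satisfies
$$\int\nabla(\eta g)\cdot G_n^{-1}\nabla(\eta g)\,d\mu_n\le n\int g^2|\nabla\eta|^2d\mu_n$$
for all cutoffs $\eta$. It is therefore constant.

Choose $\Xi_n=G_n^{-1}\nabla\varphi_n$ so that $\delta\Xi_n$ is within $1/n$ of $F\sqrt{\mu/\mu_n}$ minus its $\mu_n$-mean. Then $\delta\Xi_n\,\mu_n\to F\mu$ in $L^1$.

Since $G_n$ is a Hessian, differentiating $G_n\Xi_n=\nabla\varphi_n$ shows that $G_n\nabla\Xi_n$ is symmetric. Consequently
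$$\operatorname{tr}\big((\nabla\Xi_n)^2\big)=\big|G_n^{1/2}\nabla\Xi_nG_n^{-1/2}\big|^2,$$
in the Hilbert–Schmidt norm. Apply (10), using $-\nabla^2\log\mu_n\ge pG$, and pass to weak limits on balls. We obtain a field $\Xi=(\Xi^1,\Xi^2)$ with
$$\int\big(|N|^2+p\,\Xi\cdot G\Xi\big)d\mu\le\|F\|^2,\qquad N=G^{1/2}\nabla\Xi\,G^{-1/2}. \tag{11}$$
By Mazur's lemma, $\Xi$ and $\nabla\Xi$ are $L^2(\mu)$ limits, on each ball, of smooth fields and their Jacobians.

Let $\xi=\mathbb E(\Xi^1|x)$. For $g\in C_c^\infty(\mathbb R^d)$, the fields $\Xi_n^1$ are bounded in $L^2(\mu_n)$ over $\operatorname{supp}g\times\mathbb R^d$. Testing $\delta\Xi_n$ against $g(x)$ and taking the limit shows that $\delta\xi=\mathbb E(F|x)$ weakly, with $\delta$ now taken for $\pi$.

*Step 4: proof of (8).* Write $N^{ij}$ for the blocks of $N$, and put $\hat\xi=H^{1/2}\nabla\xi H^{-1/2}$.

First suppose that $\Xi$ is smooth, and let $\xi_\ell(x)=P_\ell[\Xi^1(x,\cdot)](x)$. Its Jacobian is $P_\ell\nabla_x\Xi^1$ plus a term in which $P_\ell$ is differentiated, and (9) applies to the latter componentwise. On a ball where $H_\ell\le\kappa H$ and $u\le\kappa u_\ell$, with $\kappa\geq1$, we get
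$$|\hat\xi_\ell|^2\le\Big(\sqrt{P_\ell|N^{11}|^2}+\sqrt{\tfrac\kappa pP_\ell|N^{12}|^2}\Big)^2\le\kappa^2q\,P\big(|N^{11}|^2+|N^{12}|^2\big).$$
The integrated inequality extends to our $\Xi$ by approximation. Letting $\ell\to\infty$ and $\kappa\to1$ gives $\xi\in H^1_{\rm loc}$ and
$$\int|\hat\xi|^2d\pi\le q\int\big(|N^{11}|^2+|N^{12}|^2\big)d\mu. \tag{12}$$
Since $p+1=qp$, Jensen's inequality gives
$$(p+1)\int\xi\cdot H\xi\,d\pi\le qp\int\Xi^1\cdot H\Xi^1d\mu. \tag{13}$$

In particular, $(p+1)\,\xi\cdot\nabla\phi=\delta\xi+\operatorname{div}\xi$ lies in $L^2(\pi)$. Apply (10) to $\xi$ and $\pi$ with $\eta=\theta(\phi/\ell)$, where $\theta$ is a cutoff equal to one near $0$. The right side involves only $\xi\cdot\nabla\phi$, $\delta\xi$ and $\xi\cdot H\xi$, with coefficients $O(1/\ell)$, so it tends to zero. Hence
$$\|\mathbb E(F|x)\|^2\le\int\big(|\hat\xi|^2+(p+1)\,\xi\cdot H\xi\big)d\pi .$$
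Add the corresponding inequality for $y$. Then (11)–(13) give (8).

If equality holds, (13) forces $\Xi^1=\xi(x)$. Then $N^{12}=0$ and $N^{11}=\hat\xi$, and equality in (12) forces $\hat\xi=0$. So $\xi$ is constant, and $\mathbb E(F|x)=(p+1)\,\xi\cdot\nabla\phi$. ∎

### D. Convergence

Put $\mathcal E(v)=\frac12Q(v^p)-\frac1q\int v^{p+1}$. The following estimate holds even when $v$ is close to several distant bumps.

**Lemma.** *Let $v_n\ge0$ be bounded in $L^1\cap L^\infty$, with $\epsilon_n=\|v_n-J*v_n^p\|_2\to0$. Along a subsequence, $\mathcal E(v_n)$ has a limit $\mathcal E_*$, and $\mathcal E_*-\mathcal E(v_n)\le C\epsilon_n^2$.*

*Proof.* The functions $J*v_n^p$ are uniformly Lipschitz and bounded in $L^1$. By Theorem 1, any locally uniform limit of their translates is zero or a translate of $u$. Extract such translates one at a time until the remainder tends to zero uniformly. The $L^1$ bound stops the process after finitely many steps. Suppressing $n$, we obtain
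$$v=\sigma+h,\qquad\sigma=\sum_{j=1}^Nu_j,\qquad u_j=u(\cdot-z_j),$$
where $|z_i-z_j|\to\infty$ for $i\ne j$ and $\|h\|_2\to0$. Thus $\mathcal E_*=N\mathcal E(u)$. Adjusting the centers to minimize $\|h\|_2$, we may assume that $h$ is orthogonal to all $\partial_iu_j$.

Let $\vartheta=\sigma^p-\sum u_j^p$ and $c=\sum_{l<p}v^l\sigma^{p-1-l}$. Then
$$h-J*(ch)=(v-J*v^p)+J*\vartheta .$$
We claim that
$$\|h\|_2\le C(\epsilon_n+\|\vartheta\|_2). \tag{14}$$
Suppose not. Since $c-p\sum u_j^{p-1}\to0$ in $L^2$, along a subsequence $g=h/\|h\|_2$ satisfies $g-\sum_jL_jg\to0$ in $L^2$, where $L_j$ is $L$ centered at $z_j$. Every weak limit of $g(\cdot+z_j)$ is fixed by $L$ and orthogonal to the $\partial_iu$. It vanishes by Theorem 2. Compactness then gives $L_jg\to0$, so $g\to0$, which is absurd.

Expand $Q$ about $\sum u_j^p$, whose convolution with $J$ is $\sigma$. Use also
$$v^p\sigma-\tfrac1qv^{p+1}\ge\tfrac1{p+1}\sigma^{p+1}-Ch^2 .$$
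With $\mathcal I=\sum_{i\ne j}\int u_i^pu_j$, this gives
$$\mathcal E(v)-N\mathcal E(u)\ge\frac1{p+1}\int\Big(\sigma^{p+1}-\sum_ju_j^{p+1}\Big)-\frac{\mathcal I}2-C\big(\|h\|_2^2+\|\vartheta\|_2^2\big).$$
The integral is at least $p\,\mathcal I$, because $u_j(\sigma^p-u_j^p)\ge p\,u_j^p(\sigma-u_j)$.

At a point where $u_j$ is the largest summand, $\vartheta^2\le Cu_j^p(\sigma-u_j)^2$. On that set $\sigma-u_j\to0$ uniformly. Hence $\|\vartheta\|_2^2\le o(1)\,\mathcal I$. With (14),
$$\mathcal E(v)-N\mathcal E(u)\ge\Big(\frac p{p+1}-\frac12-o(1)\Big)\mathcal I-C\epsilon_n^2\ge-C\epsilon_n^2. \qquad∎$$

*Proof of Theorem 3.* Equation (1) is an ordinary differential equation in $L^1\cap L^\infty$. Since $\|r\|_1\le1/(k\rho)$, nonnegative data give global, bounded, nonnegative solutions.

Assume $U(\cdot,0)\neq0$. Write $U=aw$ with $\|w\|_{p+1}=1$, and put $Q=Q(w^p)$ and $\beta=\rho/(1+k\rho\int U^p)$. In terms of the time $s$ defined by $ds=\beta a^{p-1}dt$,
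$$w_s=W:=J*w^p-Qw,\qquad Q_s=2p\int w^{p-1}W^2,\qquad \frac{da}{dt}=-a+\beta Qa^p. \tag{15}$$

The equation for $w$ is autonomous, and we study it for all $s\ge0$. The quantity $Q$ increases from $Q_0>0$ to a finite limit $Q_\infty$. Young's inequality bounds $J*w^p$, and hence $w$, in $L^q\cap L^\infty$. Since $q\le p$, a second application bounds $w$ in $L^1$.

From $W_s=pJ*(w^{p-1}W)-QW-Q_sw$ we get
$$\frac d{ds}\|W\|_2^2\le-Q_0\|W\|_2^2+C_1Q_s .$$
So $\mathcal L=C_1(Q_\infty-Q)+\|W\|_2^2$ satisfies $\mathcal L_s\le-Q_0\|W\|_2^2$. It follows that $\|W\|_2\to0$.

For $v=Q^{-1/(p-1)}w$, the residual $J*v^p-v$ is a bounded multiple of $W$, and
$$\mathcal E(v)=-\frac{p-1}{2(p+1)}\,Q^{-(p+1)/(p-1)}.$$
Hence $Q_\infty-Q\le C\|W\|_2^2$ for large $s$, since otherwise a sequence of times would contradict the Lemma. Therefore $\mathcal L_s\le-c\mathcal L$ for some $c>0$, and $w$ converges exponentially in $L^2$.

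Then $J*w^p$ converges exponentially in $L^1\cap L^\infty$, and by (15) so does $w$. By Theorem 1, the limit is $u(\cdot-z)/\|u\|_{p+1}$ for some $z$.

If $s$ stays bounded as $t\to\infty$, then $\log a=-t+O(1)$, and $U\to0$ exponentially. Otherwise $A=a/\|u\|_{p+1}$ is bounded and obeys
$$\frac{dA}{dt}=-A+\frac{\rho A^p}{1+k\rho mA^p}+O(e^{-cs}).$$
Any level that is not an equilibrium is eventually crossed in at most one direction. There are finitely many equilibria, so $A$ converges to one of them.

The limit is positive, since otherwise $a$ would decay exponentially and $s$ would be bounded. So $s$ grows linearly in $t$. For $k\ne k_c$ the roots of (3) are simple, and the convergence is exponential. ∎

### E. Several profiles

Let $J_1$ be a centered Gaussian and $J_\ell=\ell^{-2d/(p+1)}J_1(\cdot/\ell)$. Take $J=\sum_{j=1}^nJ_{\ell_j}$, with all ratios $\ell_{j+1}/\ell_j$ large. The substitution $v(x)=\ell_j^{-d/(p+1)}\hat v(x/\ell_j)$ in (2) replaces $J$ by $\sum_iJ_{\ell_i/\ell_j}$.

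We have $\|J_\ell\|_1\to0$ as $\ell\to0$, and $\|J_\ell\|_p+\|J_\ell\|_\infty\to0$ as $\ell\to\infty$. The terms with $i\ne j$ are therefore small as convolution operators from $L^1\cap L^\infty$ to $L^p\cap L^\infty$.

By Theorem 2, $I-L$ at the Gaussian profile is invertible on the even functions in $L^p\cap L^\infty$. The implicit function theorem, applied to $\hat v=\sum_iJ_{\ell_i/\ell_j}*|\hat v|^p$, gives a nearby profile for each $j$. In the original variables, these profiles have different heights.

Each linearization is a small perturbation of $L$. It has the exact eigenvalues $p$ and $1$, the latter with multiplicity $d$, so the rest of its spectrum stays inside the unit disc. For small $k$, equation (3) has a root with $\lambda_0<1$ for each profile. This proves Proposition 4. ∎
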